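# The Barrier at Three: Distributed Metric Facility Location by Local Broadcast

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best approximation factor achievable in a constant number of rounds for *metric facility location* on a complete bipartite network, when each node sends the same message to all of its neighbors and local computation is unrestricted. Algorithms are randomized, the network has $N$ nodes, the numbers of facilities and clients are polynomially related, and costs are $O(\log N)$-bit integers.

We first prove that every constant factor below 3 requires $\Omega(\log\log N)$ rounds, even with polylogarithmic messages and equal opening costs. We then show that both quantities are tight. Factor $3+\varepsilon$ takes a constant number of rounds with $O(\log N)$-bit messages; with polynomial-time local computation we get 3.24. Factor $1.463\ldots+\varepsilon$ takes $O(\log\log N)$ rounds with messages of sufficiently large polylogarithmic size. The lower bound answers, for local broadcast, a question of Pandit and Pemmaraju (*PODC 2009*).

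**Categories and Subject Descriptors:** C.2.4 [Computer-Communication Networks]: Distributed Systems

**General Terms:** Algorithms, Theory.

**Keywords:** Facility Location, Lower Bounds, Local Broadcast, Round Elimination.

## 1. INTRODUCTION

Distributed algorithms for facility location have become steadily faster since the work of Moscibroda and Wattenhofer [19], but the fastest ones have large approximation factors. This paper asks whether that loss is necessary. For algorithms that communicate by local broadcast we show that it is, and we locate the factor at which it begins.

An instance consists of a set $F$ of $m$ facilities, a set $C$ of $n$ clients, opening costs $f_i$, and connection costs satisfying $c_{ij}\le c_{ij'}+c_{i'j'}+c_{i'j}$. A solution opens some facilities and connects every client to an open one. The least total cost is $OPT$. We put $N=m+n$ and assume that costs are nonnegative integers bounded by a polynomial in $N$.

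The network is the complete bipartite graph on $F$ and $C$. Each node knows the identifiers and the costs of its own edges, and facility $i$ knows $f_i$. In a round of the *local broadcast* model, every node sends one $B$-bit message to all nodes on the other side. A *$\rho$-approximation* outputs a solution of cost at most $\rho\cdot OPT$ with probability at least $2/3$. Local computation is unrestricted unless we say otherwise.

Pandit and Pemmaraju [21] gave a 7-approximation in $O(\log N)$ rounds with $B=O(\log N)$, and observed that local broadcast suffices for it. They asked whether logarithmically many rounds are necessary, and whether any non-trivial lower bound can be proved. Briest et al. [7] noted that the factor can be lowered to $3+\varepsilon$, which is the limit of that primal-dual method.

Later algorithms are faster but use point-to-point messages. Hegeman and Pemmaraju [16] obtain factor 288 in $O((\log\log N)^3)$ expected rounds. On a clique, the reduction of [6] and the ruling sets of [8] give some constant factor in constant time, as Gehweiler et al. [11] had done for uniform opening costs. We know of no earlier super-constant lower bound for approximating the problem in the local broadcast model.

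**Our results.** Let $\alpha_*=1.463\ldots$ be the solution of $\alpha_*=1+2e^{-\alpha_*}$, and let $\varepsilon>0$ be a constant.

1. Let $\nu=\min\{m,n\}$ and $B\ge\log_2\nu$. Every $(3-\varepsilon)$-approximation needs $\log_{34}(\log\nu/\log B)-O(1)$ rounds, even if all opening costs are equal (Theorem 5).
2. There is a constant-round $(3+\varepsilon)$-approximation with $B=O(\log N)$. It solves an NP-hard problem locally. With polynomial-time local computation the factor is 3.24 (Theorem 9).
3. For $\log^{49}N\le B\le N$ there is an $(\alpha_*+\varepsilon)$-approximation in $O(1+\log(\log N/\log B))$ rounds (Theorem 14).

Thus 3 is the exact threshold for constant time. Moreover, if $m$ and $n$ are polynomially related and $\log^{49}N\le B\le N^{o(1)}$, then every constant factor strictly between $\alpha_*$ and 3 has round complexity
$$\Theta\Big(\log\frac{\log N}{\log B}\Big).$$
Our lower bound does not cover point-to-point messages. On a clique, such bounds would imply new circuit lower bounds [10].

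The closest lower bound is that of Assadi, Kol and Zhang [4] for matchings and maximal independent sets, which builds on Alon et al. [1]. From these papers we take two ideas: hiding a node's true neighborhood among independent copies, and directing the false edges to a set of nodes too small to say much. Their symmetric construction does not work for covering problems, because a small set of facilities adjacent to all clients is itself a cheap solution. We must therefore use many false facilities, and together these can say a great deal. Lemma 2 handles this. The coverage lower bound of Assadi and Khanna [3] does not face the difficulty, since there the elements do not speak. Other borrowed tools are credited where they appear.

## 2. THE LOWER BOUND

### 2.1 Background

We work with a covering game, which we later convert to a metric with distances 1 and 3, following Guha and Khuller [13].

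A *random instance* $\mathcal G$ is a distribution over pairs $(G,K)$. Here $G$ is a bipartite graph on fixed sets $F$ and $C$, and $K\subseteq C$ is a set of *core* clients of fixed size. Write $\Gamma$ for neighborhoods in $G$ and $x^+=\max\{x,0\}$. The *profit* of $O\subseteq F$ is
$$P(O)=\frac{(|\Gamma(O)\cap K|-|O|)^+}{|K|}\in[0,1].$$

In a *protocol*, each node knows its label and its neighborhood, and in each round all nodes simultaneously write $b$ bits on a public blackboard. At the end a referee reads the blackboard and outputs $O$. Shared and private coins are allowed.

Let $\mathrm{val}(\mathcal G,k,b)$ be the largest expected profit of a $k$-round protocol. Let $\mathrm{val}^\circ(\mathcal G,k,b)$ be the same quantity when the facilities must be silent in round 1. By averaging, both are attained by deterministic protocols.

The following form of the hiding argument of [1] is used twice.

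LEMMA 1. *Let $\sigma$ be uniform on $[D]$ and independent of a random variable $\omega$. Each of $t$ players $v$ holds a vector $Y_v$ of length $D$. Its entry $\sigma$ is a function $y_v(\omega)$, and its other entries are fresh independent samples from the law of $y_v(\omega)$. Let $M_v$ be a $b$-bit function of $Y_v$. Replacing the $M_v$ by fresh independent samples from their marginals changes the law of $(\sigma,\omega,M_1,\dots,M_t)$ by at most $\sqrt{tb/D}$ in total variation.*

PROOF. The vector $Y_v$ has i.i.d. entries and is independent of $\sigma$. Hence
$$I(M_v;\sigma,\omega)=\frac1D\sum_d I(M_v;Y_{vd})\le \frac bD.$$
The messages are independent given $(\sigma,\omega)$, so the Kullback–Leibler divergence between the two laws is at most $tb/D$. Apply Pinsker's inequality. □

### 2.2 Overview of Construction

We start with one useful facility, the *hub*, hidden among isolated facilities. For each round to be eliminated, we apply two steps.

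1. **Decoy step.** Every client receives many false neighbors. This makes the clients' first messages useless, provided that the facilities are silent in that round.
2. **Crowd step.** We take many copies of the instance and give every facility false neighbors in a small common crowd of clients. This makes the facilities' first messages useless.

### 2.3 The Decoy Step

Given $\mathcal G$ and integers $D,H$, define $\mathcal G'$ on facilities $[D]\times[H]\times F$ and clients $C$. Draw $(G,K)\sim\mathcal G$ and independent uniform indices $\sigma\in[D]$ and $h\in[H]$. For each $d\in[D]$, client $j$ has a pair $Y_{jd}=(h_{jd},X_{jd})$ and is adjacent to $\{d\}\times\{h_{jd}\}\times X_{jd}$.

We set $Y_{j\sigma}=(h,\Gamma(j))$. The other $D-1$ pairs, called the *padding* of $j$, are fresh independent samples from the law of $(h,\Gamma(j))$. The core is still $K$. Facilities in $\{\sigma\}\times\{h\}\times F$ are *real*, and the rest are *decoys*.

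The decoys are too numerous for the real nodes to speak on their behalf. However, only $b$ bits about a client's padding have been committed after round 1. The client can therefore choose a padding with a short public description.

LEMMA 2. *For $k\ge1$,*
$$\mathrm{val}^\circ(\mathcal G',k,b)\le \mathrm{val}(\mathcal G,k-1,3b)+\sqrt{|C|b/D}+|C|2^{-b}+D|C|^2/H.$$

PROOF. Fix a deterministic protocol for $\mathcal G'$ whose facilities are silent in round 1. We build a protocol for $\mathcal G$.

The shared coins provide $\sigma$ and $h$. For each client $j$ they also provide an independent sample $\mu_j$ from the marginal law of its first message, and a list of $4^b$ independent paddings. Client $j$ adopts the first padding in its list that, together with $(h,\Gamma(j))$, produces the message $\mu_j$. If there is none, it adopts the first in the list. Everyone treats $(\mu_j)_j$ as the blackboard of the old round 1.

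In new round $t$, the clients and real facilities write their messages of old round $t+1$. In new round 1, each client also writes the $2b$-bit index of its padding. From then on the inputs of all decoys are public, so everyone can compute the decoys' messages of old rounds $2,\dots,k$ when they are needed. If $k=1$, no communication is needed. The new referee outputs the real facilities chosen by the old referee.

Suppose first that the $\mu_j$ were drawn from their true conditional law given $\sigma$ and $\omega=(h,G,K)$, and that the lists were infinite. Then the simulation would have exactly the law of the old protocol on $\mathcal G'$. If $p_j$ is the conditional law of $\mu_j$, then truncating the list of $j$ matters with probability
$$\sum_\mu p_j(\mu)(1-p_j(\mu))^{4^b}\le 2^b/4^b.$$
By Lemma 1, drawing the $\mu_j$ from their marginals loses at most a further $\sqrt{|C|b/D}$.

Finally, except with probability $D|C|^2/H$, no two clients have the same $h_{jd}$ for any $d\ne\sigma$. In that case each decoy has at most one neighbor, and deleting the decoys from the output does not decrease the profit. □

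### 2.4 The Crowd Step

Given a random instance $\mathcal G$ and integers $p,Q$, define $\widehat{\mathcal G}$ on facilities $[p]\times F$ and clients $[p+Q-1]\times C$. Choose a uniformly random injection $\gamma:[p]\to[p+Q-1]$. The clients whose first coordinate is one of the $Q-1$ unused indices form the *crowd*.

For each $a\in[p]$, independently draw $(G_a,K_a)\sim\mathcal G$ and place it on $\{a\}\times F$ and $\{\gamma(a)\}\times C$. These nodes form *block $a$*. In addition, for every unused index $q$, facility $(a,i)$ is adjacent to $\{q\}\times X$, where $X$ is a fresh sample from the law of $\Gamma(i)$. The core is the union of the cores of the blocks.

LEMMA 3. *For $k\ge1$ and $T=Q|C|kb$,*
$$\mathrm{val}(\widehat{\mathcal G},k,b)\le\mathrm{val}^\circ(\mathcal G,k,b)+\sqrt{|F|b/Q}+\sqrt{T/p}.$$

PROOF. Fix a deterministic protocol. Let $P_a$ be the profit in $(G_a,K_a)$ of the output facilities that lie in block $a$. Then $P\le\frac1p\sum_aP_a$.

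For fixed $\gamma$, consider the following game for block $a$. Its nodes follow the protocol. After each round, an *environment* that has seen only their messages supplies that round's messages of all other nodes. At the end the environment chooses the output. Let $w_a(\gamma)$ be the largest expectation of $P_a$ over environments.

*One block.* For fixed $\gamma$, an environment yields a protocol for $\mathcal G$ with silent facilities in round 1, as follows. The facilities' first messages are drawn by shared coins, independently from their marginals. Each facility privately samples its edges to the crowd, conditioned on its true neighborhood and on its assigned message. If that message is impossible, it samples them arbitrarily. Everything else proceeds as in the game, with every node simulating the environment.

Condition on the set consisting of $\gamma(a)$ and the unused indices. Then $\gamma(a)$ is uniform among these $Q$ indices, and the facilities' inputs have the form required by Lemma 1. Therefore
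$$\mathbb E_\gamma\, w_a(\gamma)\le \mathrm{val}^\circ(\mathcal G,k,b)+\sqrt{|F|b/Q}.\tag{1}$$

*All blocks, with a scripted crowd.* Fix $\gamma$, a number $\lambda>0$, and a string $\tau$ specifying all messages of the crowd. In the *$\tau$-run*, the crowd writes $\tau$ regardless of its input. Let $P_a^\tau$ be the resulting profits. We claim that
$$\mathbb E\exp\Big(\lambda\sum_aP_a^\tau\Big)\le\prod_a e^{\lambda w_a(\gamma)+\lambda^2/8}.\tag{2}$$
The argument is the one for parallel repetition of interactive proofs [12].

For a blackboard $\pi$ at the end of a round, let $V_a(\pi)$ be the largest conditional expectation of $e^{\lambda P_a}$ that an environment for block $a$ can achieve from history $\pi$. For a value $\mu_a$ of the block's next messages, let $V_a(\pi,\mu_a)$ be the maximum of $V_a$ over the ways to complete that round. Then $V_a(\pi)=\mathbb E[V_a(\pi,\mu_a)\mid\pi]$.

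In the $\tau$-run, the event that the blackboard equals $\pi$ imposes a separate condition on the random choices of each block. Given $\pi$, the blocks are thus independent, and each has the same conditional law as in its own game. Since $V_a$ at the next blackboard is at most $V_a(\pi,\mu_a)$, the product $\prod_aV_a$ is a supermartingale. By the same independence, its final value bounds the conditional expectation of $\exp(\lambda\sum_aP^\tau_a)$. By Hoeffding's lemma, its initial value is at most the right side of (2). This proves the claim.

*The actual crowd.* There are at most $2^T$ strings $\tau$, and on every input the actual run coincides with one of the $\tau$-runs. Summing (2) over $\tau$ gives
$$\mathbb E\exp\Big(\lambda\sum_a(P_a-w_a(\gamma))\Big)\le 2^Te^{p\lambda^2/8}.$$
Jensen's inequality with $\lambda=\sqrt{T/p}$ now gives $\mathbb E\,\frac1p\sum_a(P_a-w_a(\gamma))\le\sqrt{T/p}$. Average over $\gamma$ and use (1). □

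### 2.5 Analysis

LEMMA 4. *Let $k,B\ge1$ and $z\ge 2\cdot3^kB$ be integers. Put $x_t=z^{3\cdot33^t}$ and suppose that $2^B\ge x_k$. There is a random instance $\mathcal G_k$ on at most $x_k$ nodes with $\mathrm{val}(\mathcal G_k,k,2B)\le2/z$. In every outcome, $|K|\ge z$, $|C|\le(1+1/z)|K|$, and some $|K|/z$ facilities cover $K$.*

PROOF. The instance $\mathcal G_0$ has $z$ clients, all in the core, and $z^2$ facilities. One uniformly random facility, the hub, is adjacent to all clients, and the others are isolated. A set with positive profit contains the hub and has fewer than $z$ members. So the value with no communication is at most $1/z$.

Let $b_t=3^{k-t}\cdot2B\le z$. Suppose that $\mathcal G_t$ has at most $x=x_t$ nodes. Apply the decoy step with $D=x^4$ and $H=x^7$, which gives at most $x^{12}$ facilities. Then apply the crowd step with $Q=x^{15}$ and $p=x^{20}$. The resulting instance $\mathcal G_{t+1}$ has at most $x^{32}+2x^{21}\le x_{t+1}$ nodes.

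Each of the five error terms in Lemmas 2 and 3 is at most $1/x$. Hence
$$\mathrm{val}(\mathcal G_{t+1},t+1,b_{t+1})\le\mathrm{val}(\mathcal G_t,t,b_t)+5/x_t.$$
The final value is at most $1/z+10/z^3\le2/z$.

The copies of the hub cover the core, each covering $z$ core clients of its own. Also $|C|/|K|\le\prod_t(1+x_t^{-5})\le1+1/z$. □

**Theorem 5.** *Let $\rho<3$ be a constant, $\nu=\min\{m,n\}\ge 4$ and $B\ge\log_2\nu$. Every $\rho$-approximation in the local broadcast model needs $\log_{34}(\log\nu/\log B)-O(1)$ rounds. This holds with shared randomness, with all opening costs equal to 2, and with connection costs in $\{0,1,3\}$.*

PROOF. Suppose that the algorithm uses $k-1$ rounds. Let $z=\max\{z_0,2\cdot3^kB\}$, where $z_0$ is a large integer depending on $\rho$. If $k\le\log_{34}(\log\nu/\log B)-c$ for a sufficiently large constant $c$, then $x_k<\nu$ and Lemma 4 applies.

Give the edges of $\mathcal G_k$ cost 1 and the non-edges cost 3. Add extra nodes to reach $m$ facilities and $n$ clients. One extra facility has cost 0 to all extra clients, and all other new pairs have cost 3. Pairs of cost 0 share no node with pairs of cost 1, so the triangle inequality holds.

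The extra nodes have fixed inputs, so everyone can simulate them from the blackboard. With one more round, in which the open facilities announce themselves, we obtain a $k$-round protocol whose output $O$ is the set of open facilities.

Opening the hubs and the special extra facility shows that $OPT\le(1+7/z)|K|$. The algorithm pays at least
$$2|O|+3|K|-2|\Gamma(O)\cap K|\ge(3-2P(O))|K|.$$
By Markov's inequality, $P(O)\le z^{-1/2}$ with probability at least $1-2z^{-1/2}$. For large $z_0$, the ratio therefore exceeds $\rho$ with probability more than $1/3$. □

## 3. CONSTANT-ROUND ALGORITHM

We now show that the number 3 in Theorem 5 cannot be raised. The algorithm computes a rough solution, uses it to nominate candidate facilities, and then makes a sparse part of the instance known to all facilities. From now on, $\eta\le1/2$ is a small constant with $1/\eta$ an integer.

### 3.1 Initialization Phase

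We use the radii of Mettu and Plaxton [17]. Let $r_i$ be the largest number with $\sum_j(r_i-c_{ij})^+=f_i$. Write $\langle x\rangle$ for $x$ rounded up to an integer power of 2, with $\langle0\rangle=0$. Define
$$\bar r_i=\langle r_i\rangle,\qquad A_i=\{j:c_{ij}\le\bar r_i\},\qquad \alpha_j=\min_i\langle\max\{r_i,c_{ij}\}\rangle.$$
The ball $A_i$ is nonempty, $f_i\le\bar r_i|A_i|$, and $\alpha_j\le\bar r_i$ for $j\in A_i$. Also $\sum_j(\alpha_j/2-c_{ij})^+\le f_i$ for every $i$. Summing this over the facilities of an optimal solution gives $\sum_j\alpha_j\le2\,OPT$.

Call facility $i$ *settled* if $\alpha_j=\bar r_i$ for all $j\in A_i$. The rough solution is computed as follows.

1. Each client draws a uniform label from $[100n^2]$. Ties are broken by identifiers.
2. A client $j$ that lies in the ball of some settled facility lets $g(j)$ be such a facility with $|A_{g(j)}|$ minimum. It opens $g(j)$ if it has the least label in $A_{g(j)}$.
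3. Each client $j$ connects to its nearest open facility $s(j)$.

This takes $O(1)$ rounds with $O(\log N)$-bit messages. The facilities send $f_i$ and $\bar r_i$, and the clients send $\alpha_j$ and their labels. Each settled facility sends the size and the least member of its ball. The decisions are then announced.

Chains of decreasing labels were analyzed in [2, 9]. Here the choice of the smallest ball keeps the chains short.

LEMMA 6. *With probability at least $0.97$, the rough solution costs at most $1000\cdot OPT$.*

PROOF. The labels are distinct with probability at least $0.995$. Condition on this, so that their order is uniform. Client $j$ opens $g(j)$ with probability $1/|A_{g(j)}|$, so the expected opening cost is at most $\sum_j\alpha_j$.

To bound the connection cost of $j$, start at the facility defining $\alpha_j$. From an unsettled facility $i$, a path of length at most $1.5\,\bar r_i$ leads to a facility whose rounded radius is smaller, and at most $\bar r_i/2$. So a path of length at most $4\alpha_j$ joins $j$ to a settled facility $i$ with $\bar r_i\le\alpha_j$.

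Fix $j_0\in A_i$, and let $j_{t+1}$ have the least label in $A_{g(j_t)}$. All these balls have radius $\bar r_i$, and their sizes do not increase. At the first $t$ with $j_{t+1}=j_t$, facility $g(j_t)$ is open, and a path of length at most $(2+2t)\bar r_i$ joins it to $i$.

For $t\ge1$, client $j_t$ has the least label in $V=\bigcup_{s<t}A_{g(j_s)}$. The event that the chain begins with $j_1,\dots,j_t$ depends only on the order within $V$. So the chain continues with conditional probability
$$|A_{g(j_t)}\setminus V|\,/\,|A_{g(j_t)}\cup V|\le1/2.$$
The expected stopping index is at most 2, and the expected connection cost of $j$ is at most $10\alpha_j$. The expected total is at most $22\,OPT$, and Markov's inequality finishes the proof. □

From now on we fix a rough solution satisfying Lemma 6. If $n_s$ clients use facility $s$, define the *share* of client $j$ as
$$v_j=c_{s(j)j}+f_{s(j)}/n_{s(j)}.$$
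Write $v(Z)=\sum_{j\in Z}v_j$ and $W=v(C)$. Then $OPT\le W\le1000\cdot OPT$.

### 3.2 The Reporting Phase

Both of our algorithms end in the same way. Every client broadcasts $O(1)$ of its edges, including the edge to $s(j)$, together with their connection and opening costs. All facilities then know the same *reported instance*, whose connection costs are shortest-path distances along reported edges. These distances are at least the true costs.

The facilities run the same deterministic algorithm on each component of this instance and open accordingly. Each client connects to its nearest open facility.

The next lemma lets us ignore clients of small total share. A *fractional solution* has $0\le x_{ij}\le y_i$, and it *serves* $j$ if $\sum_ix_{ij}=1$.

LEMMA 7. *Suppose that a fractional solution of the reported instance serves the clients outside $Z$, with opening cost $f'$ and connection cost $c'$. Then some fractional solution serves all clients with opening cost at most $f'+v(Z)/\eta$ and connection cost at most $(1+2\eta)c'+2\eta W+v(Z)$. It is integral if the given solution is.*

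PROOF. Consider the set $J$ of clients that use facility $s$ in the rough solution. If $|J\cap Z|\ge\eta|J|$, open $s$ and connect $J\cap Z$ to it. The opening cost is at most $v(J\cap Z)/\eta$, and the connection cost is at most $v(J\cap Z)$.

Otherwise $|J\cap Z|\le2\eta|J\setminus Z|$. Let $c'_j$ be the connection cost of a served client, and let $j'\in J\setminus Z$ minimize $c_{sj'}+c'_{j'}$. Every client of $J\cap Z$ copies the assignment of $j'$, routing through $s$. This costs at most
$$v(J\cap Z)+2\eta\sum_{j\in J\setminus Z}(c_{sj}+c'_j).$$
Sum over $s$. □

We use two sequential results of Hajiaghayi, Mahdian and Mirrokni [14]. Both are deterministic polynomial-time algorithms for metric instances.

* **(R1)** [14, Theorem 1.1] One can find a solution of cost at most $\alpha_*$ times the fractional optimum.
* **(R2)** [14, Theorems 2.1 and 4.1] For rational $s\ge1$, a fractional solution serving all clients, with opening cost $f'$ and connection cost $c'$, can be rounded to a solution of cost at most $(1+\ln s)f'+(1+\frac{2}{es})c'$.

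### 3.3 The Nomination Phase

This phase runs between the two phases above. Client $j$ considers the radii $t\eta v_j$ for $t=0,1,\dots,\eta^{-3}$. For each radius it finds a cheapest facility $i$ within that distance, if there is one. It *nominates* $i$ independently with probability $\min\{1,\eta^{-3}v_j/f_i\}$, taken to be 1 if $f_i=0$.

The nominated facilities announce themselves. Each client then reports its $\eta^{-8}$ nearest nominees, or all of them if there are fewer. The sampling follows Meyerson [18], and the truncation resembles the coverage sketches of [5].

### 3.4 Analysis

Fix an optimal solution with opening cost $f^*$ and connection cost $c^*$.

LEMMA 8. *The reported instance has an integral solution with opening cost at most $f^*+\xi$ and connection cost at most $3c^*+\xi$, where $\xi\ge0$ and $\mathbb E\,\xi=O(\eta)W$.*

PROOF. Let $d_j$ be the optimal connection cost of $j$. We build a set $Z$ for Lemma 7. First put into $Z$ every client with $d_j>v_j/\eta^2$. These have total share at most $\eta^2c^*$. For every other client, let $\ell_j$ be its least radius that is at least $d_j$, so that $\ell_j\le d_j+\eta v_j$.

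For each optimal facility $o$, sort its remaining clients by $\ell_j$. Take the shortest nonempty prefix with share at least $\eta^2f_o$, and put all but its last member into $Z$. If no such prefix exists, put all these clients into $Z$. This adds share at most $\eta^2f^*$ in total.

For each member $j'$ of the prefix, the cheapest facility within distance $\ell_{j'}$ costs at most $f_o$. So one of these facilities is nominated, except with probability $e^{-1/\eta}\le\eta^2$. Call it the *proxy* of $o$. If there is no proxy, put all clients of $o$ into $Z$. A client $j\notin Z$ of $o$ is within distance
$$\ell_{j'}+d_{j'}+d_j\le2\ell_j+d_j\le3d_j+2\eta v_j$$
of the proxy, where $j'$ is the prefix member that nominated it.

Open the proxies, and also a set $R$ that contains each nominee independently with probability $\eta^7$. The nominees have expected cost at most $2\eta^{-6}W$, so $\mathbb E f(R)\le2\eta W$. A client that did not report its proxy reported $\eta^{-8}$ nominees that are no farther away. One of them is in $R$, except with probability $e^{-1/\eta}\le\eta^2$. In the exceptional case, put the client into $Z$.

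Now $\mathbb E\,v(Z)\le3\eta^2W$. The clients outside $Z$ are served along reported edges, with opening cost at most $f^*+f(R)$ and connection cost at most $3c^*+2\eta W$. Apply Lemma 7. □

**Theorem 9.** *For every constant $\varepsilon>0$, there is a $(3+\varepsilon)$-approximation that uses $O(1)$ local broadcast rounds, $O(\log N)$-bit messages and private coins. With polynomial-time local computation, factor $3.24$ is achievable with the same resources.*

PROOF. For small enough $\eta$, Markov's inequality gives $\xi\le\varepsilon\cdot OPT/2$ with probability at least $0.9$. Solving the reported instance exactly gives the first claim.

For the second, set $s=9.36$. Find the fractional solution that minimizes the bound in (R2), and round it. Both $1+\ln s$ and $3(1+\frac2{es})$ are below $3.237$, so a small enough $\varepsilon$ gives $3.24$. □

## 4. THE $O(\log\log N)$-ROUND ALGORITHM

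We now show that the number of rounds in Theorem 5 is optimal for $B\ge\log^{49}N$ and polynomially related $m,n$. The Initialization and Reporting Phases are unchanged. We use shared coins and remove them at the end.

### 4.1 Motivation

We aim for a reported instance whose fractional optimum is close to $OPT$. To get there, we restate facility location as a covering problem.

Multiply all costs by $n$, so that each share is 0 or at least 1. Give client $j$ the *atoms* $(j,h)$ for $1\le h\le V_j=\lceil v_j/\eta^3\rceil$. Facility $i$ *covers* $(j,h)$ if $c_{ij}<h$. The total number $u$ of atoms satisfies $W\le u\le2W/\eta^3$. A set of facilities leaves at most as many atoms uncovered as its connection cost.

If every facility covered few atoms relative to its cost, small samples would suffice to simulate a greedy algorithm. The Thinning Phase achieves this by selecting a cheap set $X_0$, which initially consists of the facilities of cost 0.

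Let $S_i$ be the set of atoms covered by $i$ and not by the current $X_0$. All clients hear the same messages, so they can make selections jointly. After a selection they broadcast their distances to $X_0$, and the facilities recompute $S_i$ and broadcast $|S_i|$.

Let $L=\Theta(\log N)$ be an integer with a sufficiently large constant factor, and let $\Lambda=\lfloor B^{1/3}\rfloor$. We may assume that $N$ is large, so that $\Lambda\ge L^{16}$. "With high probability" (w.h.p.) means with failure probability at most $N^{-c}$ for a large constant $c$.

For a power of two $w\ge1$, *class $w$* consists of the facilities with $w\le f_i<2w$. For this class put $\kappa=u/(wL^5)$.

### 4.2 The Thinning Phase

In the next two lemmas, $H$ is a subset of class $w$ known to the clients, $\kappa\ge1$, and $\Delta\ge L^{16}$ is an integer. A facility is *heavy* if $|S_i|>\Delta^{7/8}w$.

LEMMA 10. *In $O(1)$ rounds one can select, w.h.p., $O(\kappa L)$ facilities so that at most $|H|/\sqrt\Delta$ members of $H$ remain heavy.*

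PROOF. Select each member with probability $\min\{1,\kappa L/|H|\}$. W.h.p. this covers every atom that lies in at least $|H|/\kappa$ of their sets. Afterwards $\sum_{i\in H}|S_i|\le u|H|/\kappa=L^5w|H|$. The claim follows because $L^5\le\Delta^{3/8}$. □

This is too slow when $|H|/\kappa$ is much larger than $\Delta$. The next lemma performs logarithmically many adaptive sampling steps from a single broadcast.

LEMMA 11. *Suppose that $|H|=M\kappa$ and $|S_i|\le\Delta w$ for all $i\in H$. In $O(1)$ rounds with $O(L^4)$-bit messages one can select, w.h.p., $O(\kappa L^2)$ facilities so that at most $\kappa\sqrt M/L$ members of $H$ remain heavy.*

PROOF. If $M\le1$, select all of $H$. Otherwise let $\theta=\Delta^{-1/2}$, and let $d$ be the least integer with $\theta^dM\le1$. Then $d\le L/2$. Freeze the sets $S_i$, and for a set $Z$ of atoms define
$$x_i(Z)=\frac{|S_i\setminus Z|}{2\Delta w},\qquad\Psi(Z)=\sum_{i\in H}x_i(Z)^d.$$

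*The process.* Start with $Z_0=\emptyset$ and put $\psi_t=|H|/2^t$. For $t=0,1,\dots$, as long as $\psi_t\ge\kappa\Delta L$, perform the following step with fresh coins. There are at most $L$ steps.

1. Shared coins put each atom into a sample $R_t$ independently with probability $1/w$.
2. Each $i\in H$ lists $S_i\cap R_t$, which w.h.p. has at most $2\Delta$ atoms, and pads the list with blanks to length $2\Delta$. It draws $d$ entries with replacement. It *passes* if all of them are atoms outside $Z_t$.
3. Each $i\in H$ *marks* each atom of $S_i$ independently with probability $1/\Delta$. To form $Z_{t+1}$, add to $Z_t$ every atom marked by at least $\psi_t/(\kappa\Delta)$ passing facilities.
4. Each passing facility is selected independently with probability $\kappa L/\psi_t$.

*Implementation.* The draws and marks do not depend on the sets $Z_t$, so they can be made in advance. Each facility broadcasts its draws for all $t<L$. For all $s<t<L$, it also broadcasts the atoms of $R_t$ that it marks in step $s$. Each of these lists has expected length at most 1, and w.h.p. length at most $L$. So $O(L^4)$ bits suffice. By induction on $t$, the clients can compute $Z_t\cap R_t$, and hence which facilities pass in step $t$.

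*The invariant.* We show that w.h.p. $\Psi(Z_t)\le\psi_t$ and the selected facilities cover $Z_t$. This holds for $t=0$.

Given $Z_t$ and $R_t$, the facilities pass independently, with probabilities
$$\pi_i=\big(|(S_i\cap R_t)\setminus Z_t|/(2\Delta)\big)^d.$$
Write $x_i=x_i(Z_t)$. The sample $R_t$ is independent of $Z_t$, and $\Delta\theta\ge L^8$. So by Chernoff bounds, w.h.p. the fraction inside the power is within $\max\{x_i,\theta\}/L$ of $x_i$. Thus
$$\pi_i\le2(x_i^d+\theta^d)\ \text{ for all }i,\qquad \pi_i\ge x_i^d/2\ \text{ if }x_i\ge\theta.$$
In particular $\sum_i\pi_i\le2(\psi_t+\kappa)\le4\psi_t$, so the step selects $O(\kappa L)$ facilities w.h.p.

For an atom $a$, let $p(a)=\sum_{i\in H:\,a\in S_i}\pi_i$. The number of passing facilities that mark $a$ has mean $p(a)/\Delta$, and the threshold in item 3 is at least $L$. So w.h.p. every atom with $p(a)\ge2\psi_t/\kappa$ is in $Z_{t+1}$, and every newly added atom has $p(a)\ge\psi_t/(2\kappa)$. An atom satisfying the latter bound is covered in item 4, except with probability $e^{-L/2}$. Hence $Z_{t+1}$ is covered, and
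$$\sum_{i\in H}\pi_i|S_i\setminus Z_{t+1}|\le 2u\psi_t/\kappa=2L^5w\psi_t.$$

A facility with $x_i(Z_{t+1})\ge\theta$ has $|S_i\setminus Z_{t+1}|\ge2\sqrt\Delta\,w$ and $x_i(Z_{t+1})^d\le2\pi_i$. Such facilities therefore contribute at most $2L^5\psi_t/\sqrt\Delta\le\psi_t/4$ to $\Psi(Z_{t+1})$. The others contribute at most $|H|\theta^d\le\kappa\le\psi_t/4$. This proves the invariant.

*The outcome.* The final set $Z$ is covered and has $\Psi(Z)<\kappa\Delta L$. A facility that remains heavy has $x_i(Z)>\Delta^{-1/8}/2\ge\Delta^{-1/4}$. By the minimality of $d$, the number of such facilities is at most
$$\kappa\Delta L\cdot\Delta^{d/4}\le\kappa\sqrt M\,L\,\Delta^{5/4}.$$
Three applications of Lemma 10 to the heavy facilities reduce this to at most $\kappa\sqrt M/L$. □

Put $\ell=1+\log_2(\log N/\log B)$.

LEMMA 12. *In $O(\ell)$ rounds one can select $X_0$ so that, w.h.p., $f(X_0)=O(u/L)$ and $|S_i|\le\Lambda f_i$ for all $i$.*

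PROOF. Classes with $w\ge u/\Lambda$ already satisfy the requirement. The others have $\kappa\ge1$.

Let $\Delta_0=\Lambda$ and $\Delta_g=\lfloor\Delta_{g-1}^{8/7}\rfloor$. Let $G=O(\ell)$ be the first index with $\Delta_G\ge u$. A facility of class $w$ has *level* $g\ge1$ if $\Delta_{g-1}w<|S_i|\le\Delta_gw$, and level 0 if $|S_i|\le\Lambda w$. Levels never increase.

An iteration applies Lemma 11 in parallel to every class and every positive level $g$, with $\Delta=\Delta_g$. Each facility takes part in at most one of these applications.

Fix a class. For $0\le a<G$, let $\kappa M_a(t)$ be the number of its facilities with level at least $G-a$ after $t$ iterations, and put $M_{-1}=0$. Then
$$M_a(t+1)\le M_{a-1}(t)+\sqrt{M_a(t)}/L.$$
Since $M_a(0)\le m$ and $G\le L$, induction on $t$ gives $M_a(t)\le(a+1)\,m^{2^{a-t}}$.

After $G+O(\ell)$ iterations, at most $G\Lambda\kappa$ facilities of the class have positive level. Three applications of Lemma 10 with $\Delta=\Lambda$ leave at most $\kappa$ of them, and we select these.

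Each application selects facilities of total cost $O(\kappa L^2w)=O(u/L^3)$. There are $O(L\ell^2)=O(L^2)$ applications in all. □

### 4.3 The Primal-Dual Phase

From now on $X_0$ and the sets $S_i$ are fixed. Let $U$ be the set of atoms not covered by $X_0$, and let $X^*$ be an optimal set of facilities. Put $\delta=\eta^4$ and $\lambda=1+1/\delta$. For prices $\beta:U\to[0,1]$, let $\beta(X)$ be the total price of $\bigcup_{i\in X}S_i$.

LEMMA 13. *Suppose that the facilities know prices $\beta$ of $O(\log N)$ bits each. In one round the clients can compute a set $X$ such that, w.h.p.,*
$$\lambda(\beta(X)-f(X))\ge\beta(X^*)-f(X^*)-5\delta u.$$

PROOF. For each class $w$, draw an independent shared sample $R_w$ of the atoms at rate $q_w=\min\{1,\Lambda L/(\delta^2w)\}$. A facility $i$ of class $w$ broadcasts $S_i\cap R_{w'}$, with prices, for every $w'\ge w$. Since $|S_i|\le2\Lambda w$, this is w.h.p. $O(\Lambda^2L)$ atoms, which fit in $B$ bits.

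The clients scan the facilities by increasing class, starting with $X=\emptyset$. They add a facility $i$ of class $w$ if the atoms of $S_i\cap R_w$ not yet covered by $X$ have total price at least $q_w(1+2\delta)f_i$. They can evaluate this test because all earlier facilities have reported their atoms in $R_w$.

For a subset $Y$ of class $w$, let $g(Y)$ be the price of the atoms of $U$ covered by $Y$ and not by the choices from earlier classes. Let $\hat g(Y)$ be the price of those that lie in $R_w$, divided by $q_w$. The earlier choices are independent of $R_w$, and $g(Y)\le\Lambda f(Y)$. If $q_w=1$ the estimate is exact. Otherwise a Chernoff bound gives
$$\Pr\big[|\hat g(Y)-g(Y)|>\delta f(Y)\big]\le2e^{-q_w\delta^2f(Y)/(3\Lambda)}\le2e^{-L|Y|/3}.$$
By a union bound, w.h.p. the error is at most $\delta f(Y)$ for all $Y$.

Let $X_w$ and $X_w^*$ be the parts of $X$ and $X^*$ in class $w$. The acceptance test gives $g(X_w)\ge(1+\delta)f(X_w)$. Summing over classes gives $\beta(X)\ge(1+\delta)f(X)$. Hence $f(X)\le u$ and $\lambda(\beta(X)-f(X))\ge\beta(X)$.

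The rejections and the submodularity of $\hat g$ give $\hat g(X_w\cup X_w^*)-\hat g(X_w)\le(1+2\delta)f(X_w^*)$. Passing to $g$ and summing over classes gives
$$\beta(X^*)-\beta(X)\le(1+3\delta)f(X^*)+2\delta f(X).$$
Since $f(X^*)\le W\le u$, the lemma follows. □

We adjust the prices by projected gradient steps [22]. Start with $\beta^1=0$ and run $T=(\lambda/\delta)^2$ iterations, which is a constant number. In iteration $t$:

1. Compute $X_t$ by Lemma 13 for the prices $\beta^t$.
2. Each client reports its edge to the nearest facility of $X_t$, if $X_t\ne\emptyset$. This tells the facilities which atoms $X_t$ covers.
3. For $a\in U$, put $e^t_a=1-\lambda$ if $X_t$ covers $a$, and $e_a^t=1$ otherwise. Let $\beta_a^{t+1}$ be the point of $[0,1]$ nearest to $\beta_a^t+(\delta/\lambda^2)e_a^t$.

Each client also reports its edge to the nearest facility of $X_0$, if there is one. The facilities then apply (R1) to the reported instance.

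### 4.4 Putting the Phases Together

**Theorem 14.** *For every constant $\varepsilon>0$ and $\log^{49}N\le B\le N$, there is an $(\alpha_*+\varepsilon)$-approximation that uses $O(1+\log(\log N/\log B))$ local broadcast rounds. With shared coins, its local computation takes polynomial time.*

PROOF. The round bound follows from Lemma 12. It remains to bound the fractional optimum of the reported instance. Let
$$y=\mathbf 1_{X_0}+\frac\lambda T\sum_{t=1}^T\mathbf 1_{X_t}.$$
Offer client $j$ mass 1 at its nearest facility in $X_0$, and mass $\lambda/T$ at its nearest facility in each $X_t$ with $t\ge1$, skipping empty sets. These offers use reported edges and do not exceed $y$. Let $\mathrm{cov}(j,h)$ be the mass offered to $j$ at distance less than $h$. For $a\in U$ we have $1-\mathrm{cov}(a)=\frac1T\sum_te_a^t$. All other atoms have $\mathrm{cov}(a)\ge1$.

For $b\in\{0,1\}$, the update rule gives
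$$(\beta_a^{t+1}-b)^2\le(\beta_a^t-b)^2+\frac{2\delta}{\lambda^2}(\beta_a^t-b)e_a^t+\frac{\delta^2}{\lambda^2}.$$
Summing over $t$ and maximizing over $b$ yields $(1-\mathrm{cov}(a))^+\le\frac1T\sum_t\beta_a^te_a^t+\delta$. For large $N$ we also have $f(X_0)\le\delta u$. By Lemma 13, w.h.p.
$$
\begin{aligned}
\sum_if_iy_i+\sum_a(1-\mathrm{cov}(a))^+
&\le\frac1T\sum_t\Big(\sum_{a\in U}\beta^t_a-\lambda\big(\beta^t(X_t)-f(X_t)\big)\Big)+2\delta u\\
&\le\frac1T\sum_t\Big(\sum_{a\in U}\beta^t_a-\beta^t(X^*)\Big)+f(X^*)+7\delta u\\
&\le OPT+14\eta W.
\end{aligned}\tag{3}
$$
The last step uses the fact that $X^*$ leaves at most $c^*$ atoms uncovered.

Let $Z$ consist of the clients with $V_j=0$ or $\mathrm{cov}(j,V_j)<1-\eta$. Each $j\in Z$ contributes at least $\eta V_j\ge v_j/\eta^2$ to the left side of (3). So $v(Z)=O(\eta^2)W$.

Every other client takes the nearest $1-\eta$ units of its offered mass. This costs
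$$\sum_{h\ge1}(1-\eta-\mathrm{cov}(j,h))^+\le\sum_{h=1}^{V_j}(1-\mathrm{cov}(j,h))^+.$$
Scaling these assignments and $y$ by $1/(1-\eta)$ serves all clients outside $Z$ at total cost at most $OPT+O(\eta)W$. By Lemma 7, the fractional optimum of the reported instance is also at most $OPT+O(\eta)W$. For small enough $\eta$, (R1) gives factor $\alpha_*+\varepsilon$. The overall success probability exceeds $0.9$.

Finally, there are only $2^{\mathrm{poly}(N)}$ inputs. So with unrestricted local computation, Newman's argument [20] replaces the shared coins by an $O(\log N)$-bit seed, with a small constant loss in success probability. One facility draws and broadcasts the seed, and one client repeats it. □

## 5. CONCLUSIONS

Under local broadcast with unrestricted local computation, the logarithmic-round 7-approximation of [21] can be improved to a constant-round $(3+\varepsilon)$-approximation, and no constant factor below 3 is possible in constant time. With sufficiently large polylogarithmic messages and polynomially related $m$ and $n$, every constant factor strictly between $\alpha_*$ and 3 takes $\Theta(\log\log N)$ rounds.

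Two gaps remain. With polynomial-time local computation, the constant-round threshold lies between 3 and 3.24. Also, for $O(\log N)$-bit messages our lower bound applies but the algorithm of Section 4 does not. Does beating factor 3 with such short messages require more than $O(\log\log N)$ rounds?
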